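\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\jacc}{\mathit{jacc}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{The Analysis of Consistent Weighted Rounding Made Short}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haeupler, Manasse and Talwar showed that randomized rounding turns weighted sets into unweighted ones with little change in Jaccard similarity. At total weight $W$ the bias is at most $1/(W-1)$, and large errors are exponentially unlikely. Their proof of the bias bound combines a negative moment estimate with a concavity calculation. A second version of the rounding needs a further case analysis.

We replace all of this by one application of Jensen's inequality to $1/x$, followed by taking complements. The argument covers both versions at once and improves the bias bound to $1/(W+1)$. A one-line identity gives the tail bound, with the constant $27$ lowered to $10$. The accompanying tail bound on the size of a rounded set turns out to be false for extremely small failure probabilities. We give a counterexample and prove a corrected form.
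\end{abstract}

\section{Introduction}

Min-wise hashing~\cite{Broder97} compresses a set into a short sketch from which its Jaccard similarity to other sets can be estimated. One permutation hashing~\cite{LiOZ12} computes such a sketch with a constant number of hash evaluations per element, but it is designed for unweighted sets. Haeupler, Manasse and Talwar~\cite{HMT} made it available for weighted sets by rounding every weight to a neighboring integer at random, and then making that many copies of the element. Their main result~\cite[Theorems 3.1 and 3.2]{HMT} bounds the error of this step, for two ways of drawing the randomness.

The substantial part of that result is the bound on the bias. The rounded intersection and union have exactly the right expected sizes, so one has to compare the expectation of a ratio with the ratio of the expectations. The proof in~\cite{HMT}, which is the only one we know of, first bounds the expected reciprocal of a Bernoulli sum from above, using an integral formula of Chao and Strawderman~\cite{ChaoS72}. It then conditions on the whole intersection and uses second derivatives to argue that the resulting rational function is concave in each coordinate. For the second version of the rounding, the variables are regrouped into triples and the argument is repeated, with three cases for the upper bound and two for the lower bound.

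In this paper we show that these steps can all be dropped. A \emph{lower} bound on the expected similarity needs only the convexity of $1/x$. The same bound applies to the fraction of the union that lies outside the intersection. Since the two fractions add up to one, this gives the upper bound as well. The complete proof fits on about a page, and its only outside ingredients are Jensen's inequality and the Chernoff bound.

\section{Background}

A weighted set is a finitely supported function $w:U\to[0,\infty)$, and $|w|_1$ is the sum of its values. We only ever compare two weighted sets, so we may take $U$ to be finite. The Jaccard similarities of ordinary and of weighted sets are
\[
\jacc(S_1,S_2)=\frac{|S_1\cap S_2|}{|S_1\cup S_2|},
\qquad
\jacc(w_1,w_2)=\frac{|\min(w_1,w_2)|_1}{|\max(w_1,w_2)|_1},
\]
with the minimum and maximum taken pointwise. Rounding may produce two empty sets. Our results hold whichever value in $[0,1]$ is assigned to $\jacc(\emptyset,\emptyset)$.

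We use the Chernoff bound in the following standard form~\cite[Theorems 2.1 and 2.8]{JLR}. If $T$ is a sum of independent $0$-$1$ variables, some of which may be constant, then for every $t>0$,
\begin{equation}\label{eq:chernoff}
\Pr\big[|T-\E[T]|\ge t\big]\le 2\exp\Big(-\frac{t^2}{2\E[T]+2t/3}\Big).
\end{equation}

\subsection*{Other Related Work}

Splitting a ratio into one term per summand of the numerator, and applying convexity to each term, is an old device. It underlies de Caen's bound on the probability of a union~\cite{deCaen97} and the conditional expectation inequality~\cite[Section 6.6]{MU05}. Its closest uses to ours are in image segmentation. Dai and Li~\cite{DaiL} and Wang and Dai~\cite{WangD25} express expected Dice scores through sums with one variable left out, and bound the reciprocal moments of these sums from both sides. Their upper bound builds on~\cite{ChaoS72}. Borges, Pacheco and Silva~\cite{BPS} also bound an expected Dice score from below by Jensen's inequality. What we add is that, for the rounding of~\cite{HMT}, the easy direction suffices, and that leaving out all copies of an element together makes the dependence among them irrelevant.

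The identity~\eqref{eq:identity} behind our tail bound is familiar from ratio estimation, where taking its expectation gives the bias formula of Hartley and Ross~\cite{HartleyR54}. From~\cite{HMT} we keep two ideas: that rounding commutes with minima and maxima, and that Chernoff bounds should be applied separately to the intersection and the union. Later weighted sketches such as~\cite{Shrivastava16,Christiani20} avoid the rounding bias by sampling in a different way.

\section{The reduction and its guarantees}

We first recall the two rounding algorithms and state the theorem. We then compare it with the original statement, and leave the proof to Section~\ref{sec:proofs}.

\subsection{Rounding a Weighted Set}

Let $r$ be a random seed. As in~\cite{HMT}, the hash values $h(r,a,j)$, for $a\in U$ and integers $j\ge0$, are independent and uniform in $[0,1)$, and so are the values $h(r,a)$. The algorithm \emph{ReduceToUnwtd} rounds a weight $x$ on the element $a$ to
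\[
N_a(x)=\floor{x}+\mathbf{1}\big[h(r,a,\floor{x})<x-\floor{x}\big],
\]
and on input $w$ it returns the set
\[
S(w)=\{(a,j): a\in U,\ j=1,\dots,N_a(w(a))\}.
\]
The algorithm \emph{ReduceToUnwtdDep} does the same with $h(r,a)$ in place of $h(r,a,\floor{x})$.

\begin{theorem}\label{thm:main}
Fix either algorithm. Let $w_1,w_2$ be weighted sets with $W=\max(|w_1|_1,|w_2|_1)>0$, and let $S_1=S(w_1)$ and $S_2=S(w_2)$ be computed from the same random seed. The following hold for $i=1,2$ and $0<\delta<1$.
\begin{enumerate}
\item (Size Expectation) $\E[|S_i|]=|w_i|_1$.
\item (Size Tail) $\Pr\Big[\big||S_i|-|w_i|_1\big|\ge\max\Big(3\sqrt{|w_i|_1\ln\frac2\delta},\ \ln\frac2\delta\Big)\Big]\le\delta$.
\item (Bias) $\big|\E[\jacc(S_1,S_2)]-\jacc(w_1,w_2)\big|\le\frac1{W+1}$.
\item (Tail) $\Pr\Big[|\jacc(S_1,S_2)-\jacc(w_1,w_2)|\ge\sqrt{\frac{10\ln(4/\delta)}{W}}\Big]\le\delta$.
\end{enumerate}
\end{theorem}

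\subsection{Discussion}

The two algorithms are the subjects of Theorems 3.1 and 3.2 of~\cite{HMT}, respectively.\footnote{Theorem 3.2 there is printed with the name \emph{ReduceToUnwtd}, but its context and proof concern \emph{ReduceToUnwtdDep}.} Part (1) is unchanged. Parts (3) and (4) imply the original bounds, which have $1/(W-1)$ (for $W>1$) in place of $1/(W+1)$, and $27$ in place of $10$.

\subsection*{The size tail for very small $\delta$}

In~\cite{HMT}, part (2) is stated for all $\delta>0$ without the second term of the maximum. Our statement is identical to that one whenever $\delta\ge2e^{-9|w_i|_1}$. Some restriction of this kind is necessary, however large the total weight is.

To see this, fix an integer $\mu\ge1$ and let $w$ have $37\mu$ elements of weight $1/37$, so that $|w|_1=\mu$. For $\delta=2e^{-144\mu}$ the original threshold is $3\sqrt{\mu\ln(2/\delta)}=36\mu$. The size deviates by this amount when all weights are rounded up, which has probability
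\[
37^{-37\mu}>e^{-134\mu}>\delta .
\]
So the unrestricted statement is false, and our range of $\delta$ for it is best possible up to the constant in the exponent.

\section{Proofs}\label{sec:proofs}

We prove a lemma about ratios of sums, and then deduce Theorem~\ref{thm:main}.

\subsection{A Lemma on Ratios}

The lemma allows any dependence between the two members of a pair. This is why it serves both algorithms.

\begin{lemma}\label{lem:ratio}
Let $(X_a,Z_a)$, $a\in U$, be independent pairs of bounded random variables with $0\le X_a\le Z_a\le\E[Z_a]+1$. Let $X=\sum_aX_a$ and $Z=\sum_aZ_a$ have means $m$ and $M$. Let $R=X/Z$, with any value in $[0,1]$ when $Z=0$. Then
\[
\frac{m}{M+1}\le\E[R]\le\frac{m+1}{M+1}.
\]
\end{lemma}

\begin{proof}
For each $a$, replace the summand $Z_a$ of $Z$ by its upper bound, and call the result
\[
D_a=\E[Z_a]+1+\sum_{b\ne a}Z_b .
\]
Then $D_a$ is positive, is at least $Z$, is independent of $X_a$, and has mean $M+1$. In particular $R\ge\sum_aX_a/D_a$; this holds also when $Z=0$, as the sum then vanishes. By independence and Jensen's inequality,
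\[
\E[R]\ \ge\ \sum_a\E[X_a]\,\E\Big[\frac1{D_a}\Big]\ \ge\ \sum_a\frac{\E[X_a]}{M+1}\ =\ \frac m{M+1}.
\]
The pairs $(Z_a-X_a,Z_a)$ satisfy the same hypotheses, with ratio $1-R$. Hence $1-\E[R]\ge(M-m)/(M+1)$, which is the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In both algorithms the random functions $N_a$ have three properties.
\begin{itemize}
\item They are independent for different $a$, since they read different hash values.
\item $N_a(x)$ is $\floor{x}$ plus a $0$-$1$ variable of mean $x-\floor{x}$. So $\E[N_a(x)]=x$ and $N_a(x)\le x+1$.
\item $N_a$ is nondecreasing. Indeed, let $x\le y$. If $\floor{x}=\floor{y}$, the two fractional parts are compared with the same hash value. Otherwise $N_a(x)\le\floor{x}+1\le\floor{y}\le N_a(y)$.
\end{itemize}

\paragraph{Parts (1) and (2).}
By the first two properties, for every $w$ the size $|S(w)|=\sum_aN_a(w(a))$ is a sum of independent $0$-$1$ variables and has mean $\mu=|w|_1$. This gives part (1). Put $\lambda=\ln(2/\delta)$ and $t=\max(3\sqrt{\mu\lambda},\lambda)$. Then
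\[
\lambda(2\mu+2t/3)\le 2t^2/9+2t^2/3\le t^2,
\]
so~\eqref{eq:chernoff} bounds the probability in part (2) by $2e^{-\lambda}=\delta$.

\paragraph{Part (3).}
Let $X_a=N_a(\min(w_1(a),w_2(a)))$ and $Z_a=N_a(\max(w_1(a),w_2(a)))$. By monotonicity these are the numbers of copies of $a$ in $S_1\cap S_2$ and in $S_1\cup S_2$. The three properties give the hypotheses of Lemma~\ref{lem:ratio}, and in its notation
\[
R=\jacc(S_1,S_2),\qquad \frac mM=\jacc(w_1,w_2),\qquad M=|\max(w_1,w_2)|_1\ge W .
\]
The interval $[\frac m{M+1},\frac{m+1}{M+1}]$ contains $\E[R]$ by the lemma, and contains $m/M$ because $0\le m\le M$. Its length is at most $1/(W+1)$.

\paragraph{Part (4).}
We have $X=RZ$, also when $Z=0$, and therefore
\begin{equation}\label{eq:identity}
M\Big(R-\frac mM\Big)=(X-m)-R\,(Z-M).
\end{equation}
Let $\varepsilon=\sqrt{10\ln(4/\delta)/W}$. We may assume $\varepsilon\le1$, since $|R-m/M|\le1$ always. As $0\le R\le1$, the identity shows that $|R-m/M|\ge\varepsilon$ forces $|X-m|\ge\varepsilon M/2$ or $|Z-M|\ge\varepsilon M/2$. Both $X=|S(\min(w_1,w_2))|$ and $Z=|S(\max(w_1,w_2))|$ are sums of independent $0$-$1$ variables, and both have mean at most $M$. By~\eqref{eq:chernoff}, each of the two events has probability at most
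\[
2\exp\Big(-\frac{\varepsilon^2M^2/4}{2M+M/3}\Big)
=2\exp\Big(-\frac{3\varepsilon^2M}{28}\Big)
\le2\exp\Big(-\frac{\varepsilon^2W}{10}\Big)=\frac\delta2 .
\]
A union bound finishes the proof. \qed

\paragraph{Remark.}
Part (3) remains true if the hash values are only pairwise independent. Each $X_a$ and each $Z_a$ is a function of a single hash value, so both are still uncorrelated with $D_a$. In the lemma, use the tangent line bound $1/D_a\ge2/c-D_a/c^2$, with $c=M+1$, in place of Jensen's inequality. For $V=X_a$ or $V=Z_a-X_a$ it gives
\[
\E[V/D_a]\ge 2\E[V]/c-\E[VD_a]/c^2=\E[V]/c,
\]
which is all that the proof requires.

\section{Conclusions}

The guarantees of the reduction in~\cite{HMT}, with the necessary correction to the size tail, follow from three facts: elements are rounded independently, each weight is rounded without bias to a neighboring integer, and the rounding is monotone. The joint distribution of the two rounded weights of an element never has to be computed. One short argument therefore covers both algorithms, and any other rounding with these properties.

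\end{document}
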